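# Quantifying the Sensitivity of Reward Distances to Re-encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances such as EPIC compare two reward functions without training a policy. Each is computed in one particular encoding of the task, and the task stays the same if we stack frames, add memory or rename actions. We ask how much a reward distance can move under such re-encodings. We answer this for Euclidean distances, which compare rewards by an angle after removing potential shaping. If no re-encoding changes such a distance by more than a factor $\kappa$, then it lies within the same factor $\kappa$ of a distance between temporal-difference errors, with one free parameter shared by all environments. The factor is optimal for every $\kappa$ and does not depend on the number of states, the mixing time or the discount. We then examine EPIC and its two baselines. EPIC has unbounded sensitivity, episode return correlation has none, and the nearest-point distance has sensitivity exactly $(1-\gamma^2)^{-1/2}$.

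## 1 Introduction

Gleave et al. [4] evaluate a learned reward by its distance from a reference reward. They introduce the Equivalent-Policy Invariant Comparison (EPIC) and two baselines: Episode Return Correlation (ERC) and Nearest Point in Equivalence Class (NPEC). Their main requirement is that a distance should ignore rescaling and potential shaping, which change how a *reward* is written without changing the task.

There is equal freedom in how the *environment* is written. One benchmark stacks four frames, another appends the previous action, and a third has two buttons with the same effect. If two rewards score each trajectory the same way across these benchmarks, we would like the distance between them to stay put.

Exact invariance may be more than anyone needs. A distance that moves by at most a factor of two would still be useful, and one might hope that this slack admits quite different distances. We show that it does not. For a Euclidean distance, the worst-case change under re-encoding is at least its distortion from a one-parameter family of *temporal-difference (TD) distances* (Theorem 4.3).

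All three distances of Gleave et al. are related to the central member $d_{1/2}$ of this family, as Table 1 summarizes.

**Table 1.** *Sensitivity* is the worst-case factor by which a re-encoding changes the distance.

| Distance | Sensitivity | Relation to $d_{1/2}$ |
|---|---|---|
| EPIC | $\infty$ | equal in memoryless environments |
| NPEC ($p=2$) | $(1-\gamma^2)^{-1/2}$ | tends to a function of it as frames are stacked |
| ERC, centered at the initial state | $1$ | equal |

## 2 Related work

Wulfe et al. [15] observed that EPIC depends on rewards at impossible transitions. Jenner et al. [5] treat shaping as a gradient and remove it by orthogonal decomposition. The closest result on reward distances is due to Skalse et al. [12]. They prove that, in a fixed environment, all pseudometrics bounding worst-case regret from both sides are bilipschitz equivalent to their STARC metrics. Those constants may depend on the environment, so the result does not choose among norms. We compare different environments and obtain one optimal constant.

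The ingredients of the TD distances are known. Skalse et al. use both the advantage and the TD error as canonical forms. The split into advantage and luck is from Pan and Schölkopf [9], and the link with return variance goes back to Sobel [13]. Our re-encodings are MDP homomorphisms [11] that also respect the data-collecting policy.

The idea of characterizing a geometry by invariance is Chentsov's [2], extended to measures by Campbell [1] and to conditional distributions by Montúfar et al. [6]. Wolfer and Watanabe [14] show that the Fisher metric of Markov chains is preserved by embeddings that invert lumping. These results concern exact invariance, which turns symmetries into equations. Under approximate invariance, each use of a symmetry costs a factor $\kappa$. Our proof pays that factor once, by averaging over random re-encodings. It uses coalescence as in Propp and Wilson [10] and the little Grothendieck inequality [3, 7].

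## 3 Background

We fix a discount $\gamma\in(0,1)$.

**Definition 3.1.** An *environment* $E=(\mathcal S,\mathcal A,T,\pi)$ consists of finite state and action sets, dynamics $T$, and a policy with $\pi(a\mid s)>0$ everywhere, such that the induced chain on states is irreducible. With $\mu$ its stationary distribution, the *coverage distribution* is
$$\mathcal D(s,a,s')=\mu(s)\pi(a\mid s)T(s'\mid s,a).$$

A transition is *possible* if it has positive mass under $\mathcal D$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathcal D)$. We call $E$ *rational* if all its probabilities are rational, and *memoryless* if $\pi(\cdot\mid s)$ and $T(\cdot\mid s,a)$ do not depend on their conditioning arguments.

A reward is a function $R(s,a,s')$. A *potential shaping* is a reward of the form $\gamma\Phi(s')-\Phi(s)$ [8]. Let $V$ and $Q$ be the value functions of $\pi$ under $R$. The *advantage*, *luck* and *TD error* are
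$$A_R=Q(s,a)-V(s),\qquad L_R=R+\gamma V(s')-Q(s,a),\qquad \delta_R=A_R+L_R.$$
They are linear in $R$ and vanish on shaping. They satisfy $\mathbb E[A_R\mid s]=0$ and $\mathbb E[L_R\mid s,a]=0$, and $\delta_R-R$ is a shaping.

**Definition 3.2 (Re-encoding).** An environment $\tilde E$ *refines* $E$ through maps $f:\tilde{\mathcal S}\to\mathcal S$ and $h_{\tilde s}:\tilde{\mathcal A}\to\mathcal A$ if, for all $\tilde s$ and $\tilde a$:

1. $h_{\tilde s}$ carries $\tilde\pi(\cdot\mid\tilde s)$ to $\pi(\cdot\mid f(\tilde s))$;
2. $f$ carries $\tilde T(\cdot\mid\tilde s,\tilde a)$ to $T(\cdot\mid f(\tilde s),h_{\tilde s}(\tilde a))$.

A *lift* of $R$ is a reward $\tilde R$ with $\tilde R(\tilde s,\tilde a,\tilde s')=R(f(\tilde s),h_{\tilde s}(\tilde a),f(\tilde s'))$ on all possible transitions.

The basic example is the *stack* $E^{(k)}$, whose state records the last $k$ transitions. We set $E^{(0)}=E$.

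**Lemma 3.3.** *Refinements compose. Lifting preserves $\|A_R\|_2$ and $\|L_R\|_2$, and $\delta_{\tilde R}$ is a lift of $\delta_R$. Finitely many environments have a common refinement, which is rational if they are.*

**Definition 3.4.** A *Euclidean reward distance* $d$ assigns to each environment a seminorm $\|\cdot\|_E$ on rewards that comes from a quadratic form and vanishes on shaping. The form varies continuously with $(T,\pi)$ when the set of possible transitions is fixed. The distance is
$$d_E(R_A,R_B)=\tfrac12\|\hat R_A-\hat R_B\|_E,$$
where $\hat R=R/\|R\|_E$. If $\|R\|_E=0$, we call $R$ *null* and set $\hat R=0$.

EPIC has this form. Its seminorm is the standard deviation under $\mathcal D$ of
$$C(R)(s,a,s')=R(s,a,s')+\mathbb E[\gamma R(s',A,S')-R(s,A,S')-\gamma R(S,A,S')].$$
Here $S,A,S'$ are drawn independently from the marginals of $\mathcal D$, as in the experiments of [4].

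## 4 Sensitivity of Euclidean reward distances

Proofs for this section are in sections A.2 and A.3. We say that $x$ is *within a factor* $\kappa$ of $y$ if $y/\kappa\le x\le\kappa y$.

**Definition 4.1.** The *sensitivity* $\kappa(d)$ is the least $\kappa\ge1$ such that $d_{\tilde E}(\tilde R_A,\tilde R_B)$ is within a factor $\kappa$ of $d_E(R_A,R_B)$ for all refinements, rewards and lifts. It is $\infty$ if there is no such $\kappa$.

**Definition 4.2.** For $\theta\in[0,1]$, the *TD distance* $d_\theta$ is the Euclidean distance with
$$\|R\|_\theta^2=\theta\|A_R\|_2^2+(1-\theta)\|L_R\|_2^2.$$
The *distortion* $\Delta(d)$ is the infimum of the $\Delta\ge1$ for which some single $\theta$ puts $d$ within a factor $\Delta$ of $d_\theta$ in every environment.

Each $d_\theta$ has sensitivity $1$ by Lemma 3.3. Our main result says that staying close to one of them is the only way to have low sensitivity.

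**Theorem 4.3.** *Let $d$ be a Euclidean reward distance that is not identically zero. If $\kappa=\kappa(d)$ is finite, there is a $\theta\in[0,1]$ such that, in every environment and for all rewards,*
$$\kappa^{-1}d_\theta(R_A,R_B)\le d(R_A,R_B)\le\kappa\,d_\theta(R_A,R_B).$$
*In all cases, $\Delta(d)\le\kappa(d)\le\Delta(d)^2$.*

Section 6 shows that each of the last two inequalities is attained at every finite value of $\kappa(d)$.

Informally, the proof runs many copies of $E$ from one stream of random seeds. Each copy reads the stream through its own substitution table, keyed by recent seeds. The lift of a reward to a random copy has nearly the same second moments as a combination of random fair coins. So whatever quadratic form $d$ uses in this large environment, its average over copies sees little besides $\|A_R\|_2$ and $\|L_R\|_2$.

**Corollary 4.4.** *Let $d$ be a nonzero Euclidean distance of finite sensitivity $\kappa$.*

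1. *If $d$ equals EPIC in memoryless environments, then $d$ is within a factor $\kappa^2$ of $d_{1/2}$ everywhere.*
2. *If rewards with $\mathbb E[R\mid s,a]=0$ are null, as in STARC, then $d$ is within a factor $\kappa$ of $d_1$ everywhere.*
3. *There are fixed dynamics and rewards for which varying $\pi$ takes $d(R_A,R_B)$ both arbitrarily close to $0$ and above $1/(2\kappa)$.*

The third part concerns robustness to the coverage distribution, another desideratum of [4]. No nonzero Euclidean distance has bounded sensitivity to both the encoding and the coverage distribution.

Insensitivity to the encoding is compatible with a regret bound under changed dynamics. The following is a routine adaptation of the bound in [4].

**Proposition 4.5.** *Consider any dynamics and initial distribution on $\mathcal S,\mathcal A$. Let $\nu_A,\nu_B$ be the normalized discounted transition occupancies of policies optimal there for $R_A,R_B$. If $\nu_A,\nu_B\le K\mathcal D$, the regret under $R_A$ of the second policy is at most*
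$$2\sqrt{2K}\,(1-\gamma)^{-1}\|\delta_{R_A}\|_2\;d_{1/2}(R_A,R_B).$$

## 5 EPIC and its baselines under re-encoding

See section A.4 for proofs.

### 5.1 Equivalent-Policy Invariant Comparison (EPIC)

**Proposition 5.1.**

1. *In memoryless environments, EPIC equals $d_{1/2}$.*
2. *In $E^{(1)}$, lift each reward by reading the transition from the new stacked state. The EPIC distance of the lifts is the Pearson distance of the original, uncanonicalized rewards.*
3. *EPIC has infinite sensitivity, even among environments in which every transition is possible.*

By part 2, recording a single transition in the state can switch canonicalization off. For a nonconstant shaping $F$, the rewards $R+cF$ and $R-cF$ have EPIC distance $0$, while the distance between these lifts tends to $1$ as $c\to\infty$.

### 5.2 Episode Return Correlation (ERC)

ERC is the Pearson distance between returns. Shaping affects it through the initial state, and centering removes that effect.

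**Proposition 5.2.** *Let $g(R)$ be the discounted return of an infinite rollout from $S_0\sim\mu$. The Pearson distance between the centered returns $g(R)-\mathbb E[g(R)\mid S_0]$ of $R_A$ and $R_B$ is $d_{1/2}(R_A,R_B)$.*

### 5.3 Nearest Point in Equivalence Class (NPEC)

Let $\|R\|_{\min}=\min_\Phi\|R+\gamma\Phi(s')-\Phi(s)\|_2$. With $p=2$, NPEC is
$$\inf_{\lambda>0}\|\lambda R_A-R_B\|_{\min}\,/\,\|R_B\|_{\min},$$
or $0$ if the denominator vanishes. A refinement makes more potentials available, so it can only lower $\|\cdot\|_{\min}$.

**Theorem 5.3.** *For $k\ge0$ and any lift $\tilde R$ of $R$ to $E^{(k)}$,*
$$(1-\gamma^2)\|\delta_R\|_2^2\le\|\tilde R\|_{\min}^2\le\frac{1-\gamma^2}{1-\gamma^{2k+2}}\|\delta_R\|_2^2.\tag{1}$$
*If two rewards have nonzero TD errors with correlation $\rho$, their NPEC distance in $E^{(k)}$ is within a factor $(1-\gamma^{2k+2})^{-1/2}$ of $\sqrt{1-\max(\rho,0)^2}$. The sensitivity of NPEC is $(1-\gamma^2)^{-1/2}$.*

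Since $\rho=1-2d_{1/2}^2$, stacking turns NPEC into a function of centered ERC, at a rate independent of the environment.

## 6 Examples

**A distance with $\Delta(d)=\kappa(d)$.** For $\eta\in(0,1)$, put $\kappa=(1-\eta^2)^{-1/2}$ and define $d$ by
$$\|R\|_{(\eta)}=\min_\Phi\|\delta_R+\eta\Phi(s')-\Phi(s)\|_2.$$
The reward $\delta_R$ is its own TD error for every discount. So (1), with discount $\eta$ and $k=0$, gives $\kappa^{-1}\|\delta_R\|_2\le\|R\|_{(\eta)}\le\|\delta_R\|_2$ in every environment. Lifting cannot increase the seminorm, so it multiplies it by a number in $[\kappa^{-1},1]$. Lemma A.1 gives $\kappa(d)\le\kappa$.

Now take uniform actions $(a,b)\in\{\pm1\}^2$, and let the state record the last $m$ values of $b$. The rewards $a$ and $b$ have equal seminorms $\|\cdot\|_\theta$ for each $\theta$. Since $a$ has mean zero and is independent of $(s,b,s')$, we have $\|a\|_{(\eta)}=1$. The construction for the upper bound in (1) gives
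$$\|b\|_{(\eta)}^2\le\frac{1-\eta^2}{1-\eta^{2m+2}}.\tag{2}$$
Letting $m\to\infty$ in Lemma A.1 gives $\Delta(d)\ge\kappa$. By Theorem 4.3, $\Delta(d)=\kappa(d)=\kappa$.

**A distance with $\Delta(d)^2=\kappa(d)$.** Given $\kappa\ge1$, use $d_\theta$ with $\theta/(1-\theta)=\kappa$ when $|\mathcal S|$ is even, and with $\theta/(1-\theta)=1/\kappa$ when it is odd. Lemma A.1 puts this distance within a factor $\sqrt\kappa$ of $d_{1/2}$.

Take a memoryless environment with three states and two actions, and refine it by appending a fair coin to the state. The ratio of the seminorm of a pure advantage to that of a pure luck changes by a factor $\kappa$. Hence $\kappa\le\kappa(d)\le\Delta(d)^2\le\kappa$.

## 7 Conclusion

A Euclidean reward distance is insensitive to re-encoding exactly when it is close to a TD distance, and we have found the optimal constants in both directions. Of the distances in [4], this criterion favors ERC with centered returns.

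Our results cover finite environments with stationary coverage. The Euclidean assumption matters, since $L^p$ norms of the TD error are also unchanged by refinement. Sensitivity is a worst-case quantity, and the refinements in our main proof are very large. For EPIC and NPEC, renaming actions or adding a short history already changes the distance.

## A Supplementary material

### A.1 Background

**Proof of Lemma 3.3.** Composition is immediate. The image of $\tilde\mu$ under $f$ is stationary for $E$, so it is $\mu$, and $\tilde{\mathcal D}$ maps to $\mathcal D$. The function $V\circ f$ solves the Bellman equation of $\tilde R$. Hence advantage, luck and TD error all lift, with the same norms. For a common refinement, run the environments independently and restrict to a closed communicating class of the product. ∎

**Lemma A.1.** *Let $\|\cdot\|$ and $\|\cdot\|'$ be Euclidean seminorms on a finite-dimensional space, with distances $d,d'$ as in Definition 3.4. Then $d'$ is within a factor $\kappa$ of $d$ on all pairs if and only if the seminorms have the same null vectors and*
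$$\|x\|\,\|y\|'\le\kappa\,\|y\|\,\|x\|'\quad\text{for all }x,y.$$

*Proof.* Suppose the distances are within a factor $\kappa$. Since $d(x,0)=0$ exactly when $x$ is null, the null vectors agree, and we pass to the quotient. Let $\lambda$ and $\Lambda$ be the minimum and maximum of $\|x\|'/\|x\|$. If they differ, they are attained at unit vectors $e_1,e_2$ that are orthogonal for both forms. As $\epsilon\to0$,
$$d'(e_1,e_1+\epsilon e_2)/d(e_1,e_1+\epsilon e_2)\to\Lambda/\lambda.$$
So $\Lambda\le\kappa\lambda$, which is the inequality.

Conversely, rescale so that $\|x\|\le\|x\|'\le\kappa\|x\|$. Pairs containing a null vector have equal distances. Otherwise take $\|x\|=\|y\|=1$, and put $r=\|x\|'\ge1$ and $t=\|y\|'\ge1$. Then
$$(\|x-y\|')^2=(r-t)^2+rt\,(\|x/r-y/t\|')^2\ge4d'(x,y)^2.$$
Thus $d'\le\kappa d$. The other bound follows by symmetry. ∎

### A.2 Proof of Theorem 4.3

If $d$ is within a factor $\Delta$ of $d_\theta$, then invariance of $d_\theta$ gives $\kappa(d)\le\Delta^2$. It remains to prove the first assertion, so assume $\kappa=\kappa(d)<\infty$.

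A reward that vanishes on possible transitions is a lift of $0$ under the identity refinement, so it is null. Hence all lifts of $R$ have the same seminorm. We may use the linear lift given by composing $R$ with the refinement maps. By Lemma A.1, $R$ is null if and only if $\tilde R$ is, and
$$\|R_1\|_E\,\|\tilde R_2\|_{\tilde E}\le\kappa\,\|R_2\|_E\,\|\tilde R_1\|_{\tilde E}.\tag{3}$$
Also $\|R\|_E=\|\delta_R\|_E$, because shaping is null.

#### A.2.1 Machines and coins

Let $N$ be even. A *seed* is a pair $(u,v)\in[N]^2$. A *machine* is a finite set $X$ of configurations with an update rule $F:X\times[N]^2\to X$ under which each configuration can reach every other.

A machine defines an environment $E_X$ with states $X\times[N]^2$, actions $[N]$ and the uniform policy. In state $y$, the current configuration is $x=F(y)$. Action $u$ leads to the state $(x,u,v)$ with $v$ uniform. This chain is irreducible. We regard a function $G(x,u,v)$ as the reward paid on entering $(x,u,v)$, and write $\|G\|$ for its seminorm in $E_X$.

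An *action coin* is a $\pm1$-valued function $\xi(x,u)$ that sums to zero over $u$ for each $x$. An *outcome coin* is a $\pm1$-valued function $\xi(x,u,v)$ that sums to zero over $v$ for each $(x,u)$. Let $c$ be the largest seminorm of a coin in $E_X$.

**Lemma A.2.** *Two coins of the same type have seminorms within a factor $\kappa^3$.*

*Proof.* For action coins, let $H$ have one state and two equally likely actions $\pm1$, and let $\xi_H$ pay the action. For outcome coins, let $H$ have one action and independent uniform states $\pm1$, and let $\xi_H$ pay the next state.

Each coin $\xi$ of the given type defines a refinement $E_X\to H$ under which it lifts $\xi_H$. If $\xi_H$ is null, all these coins are null. Otherwise none of its lifts is null.

In that case, $E_X\times H$ refines $H\times H$, with $\xi$ and the new coin $\zeta$ lifting the two coordinate rewards. By (3), the ratio $\|\xi\|/\|\zeta\|$ in $E_X\times H$ is within a factor $\kappa$ of a number independent of $\xi$. So two coins are within a factor $\kappa^2$ there. Applying (3) to $E_X\times H\to E_X$ gives the claim. ∎

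We use the little Grothendieck inequality [3, 7] in the following form. For a positive semidefinite matrix $W$ and a random vector $Z$,
$$\mathbb E[Z^\top WZ]\le2\,\max_i\mathbb E[Z_i^2]\;\max_{z_i=\pm1}z^\top Wz.$$
(The constant $2$ is not optimal.)

**Lemma A.3.** *If $G$ is a random function with $\sum_{u,v}G(x,u,v)=0$ for every $x$, then*
$$\mathbb E\|G\|^2\le32c^2\max_{x,u,v}\mathbb E[G(x,u,v)^2].$$

*Proof.* Let $P$ subtract the mean over $(u,v)$ at each $x$. For a sign function $z$, write
$$Pz=(\operatorname{mean}_v z-\operatorname{mean}_{u,v}z)+(z-\operatorname{mean}_v z).$$
Both terms are bounded by $2$. Since $N$ is even, each zero-sum vector in $[-1,1]^N$ is a convex combination of zero-sum sign vectors. So the first term is twice a convex combination of action coins, and the second is twice a convex combination of outcome coins. Hence $\|Pz\|\le4c$. Apply the Grothendieck inequality to the form $\|P\,\cdot\,\|^2$, noting that $PG=G$. ∎

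#### A.2.2 Random re-encoding

**Lemma A.4.** *Let $E$ be rational. For each $n\ge1$ there are a machine $X$, a random refinement $\omega:E_X\to E$, and numbers $\alpha,\beta\ge0$ with $\kappa^{-6}c^2\le\max(\alpha,\beta)\le c^2$, such that the lift $R^\omega$ of each reward satisfies*
$$\Big|\mathbb E\|R^\omega\|^2-\alpha\|A_R\|_2^2-\beta\|L_R\|_2^2\Big|\le c^2e_n(R),$$
*where $e_n(R)\to0$ as $n\to\infty$.*

*Proof.* **Driving $E$ by seeds.** Let the state chain have period $r$ and cyclic classes $\mathcal S_i$, $i\in\mathbb Z_r$. By rationality, there are an even $N$ and maps $\varphi(s,u)$ and $\psi(s,a,v)$ with these properties for uniform $u,v\in[N]$:

- The $\varphi(s,u)$ are independent over $s$, with laws $\pi(\cdot\mid s)$.
- The $\psi(s,a,v)$ are independent over $(s,a)$, with laws $T(\cdot\mid s,a)$.

The seed $(u,v)$ moves $s$ to $s^+=\psi(s,\varphi(s,u),v)$. Under independent uniform seeds, two trajectories move independently until they meet, and then stay together. If they start in one cyclic class, they meet almost surely. Let $\epsilon_n$ be the largest probability, over $i$, that $n$ seeds fail to send all of $\mathcal S_i$ to one state. Then $\epsilon_n\to0$.

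Given $R$, put
$$a_s(u)=A_R(s,\varphi(s,u)),\qquad \ell_s(u,v)=L_R(s,\varphi(s,u),s^+).$$
Then $\sum_ua_s(u)=0$ and $\sum_v\ell_s(u,v)=0$. Let $B=\max|a|+\max|\ell|$.

**The machine.** A configuration contains a clock $t\in\mathbb Z_M$, where $M>2n$ is a multiple of $r$, and a memory of the last $n^2+2n$ seeds. Its *$m$-context* $b_m(x)$ is the clock together with the last $m$ seeds.

A *table of width $k$* assigns to each $k$-context $b$ permutations $p_b$ and $q_{b,u}$ $(u\in[N])$ of $[N]$. In context $b$, it recodes the seed $(u,v)$ as $(p_b(u),q_{b,u}(v))$.

Let $\Omega$ be the finite set of triples $\omega=(k,j,\tau)$ with $n\le k<n+n^2$, $j\in\mathbb Z_r$, and $\tau$ a table of width $k$. The configuration also contains a state $s^\omega\in\mathcal S_{t+j}$ for every $\omega\in\Omega$. On each update, every $s^\omega$ moves by its own recoding of the seed, and then the clock and memory advance. Let $X$ be a closed communicating class of configurations.

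Each $\omega$ defines a refinement $E_X\to E$. Its state map reads $s^\omega$ from the current configuration $x$, and its action map is $u\mapsto\varphi(s^\omega,p_b(u))$, where $b=b_k(x)$. Both conditions of Definition 3.2 hold because permutations preserve uniform distributions. A lift of $\delta_R$ is
$$G^\omega(x,u,v)=a_{s^\omega}(p_b(u))+\ell_{s^\omega}(p_b(u),q_{b,u}(v)),$$
so $\|R^\omega\|=\|G^\omega\|$. We draw $\omega$ by choosing $k$ and $j$ uniformly, and then all permutations independently and uniformly.

**Truncation.** Fix a representative of each cyclic class. Let $\hat s^\omega(x)$ be the state reached from the representative of $\mathcal S_{t-n+j}$ under the last $n$ recoded seeds. Given $\omega$, the clock and memory determine these seeds. Define $\hat G^\omega$ like $G^\omega$, with $\hat s^\omega$ in place of $s^\omega$.

Every $x\in X$ has a chain of $n$ predecessors in $X$. So $s^\omega$ is the image of some state of $\mathcal S_{t-n+j}$ under the same recoded seeds. For fixed $x,k,j$, these seeds are independent and uniform, since their contexts have different clock values. Hence $\Pr[\hat s^\omega\ne s^\omega]\le\epsilon_n$ for *every* $x$. By Lemma A.3,
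$$\mathbb E\|G^\omega-\hat G^\omega\|^2\le128c^2B^2\epsilon_n.\tag{4}$$

**Second moments.** Condition on $k$. We compute $\mathbb E[\hat G(x,u,v)\hat G(y,u',v')]$ for $x,y\in X$. Note that $\hat s(x)$ uses only table entries whose clock is between $1$ and $n$ steps behind that of $x$.

*Case 1: $b_k(x)\ne b_k(y)$.* Since $M>2n$, we may assume, after swapping $x$ and $y$ if necessary, that the clock of $x$ is not between $1$ and $n$ steps behind that of $y$. The entries at $b_k(x)$ are then used by neither $\hat s(x)$ nor $\hat G(y,u',v')$. Averaging over these entries sends $\hat G(x,u,v)$ to zero, so the moment is zero.

*Case 2: $b_k(x)=b_k(y)=b$.* Write $\langle\cdot,\cdot\rangle$ for the mean of a pointwise product. Let $\Gamma(u,u')$ be $1$ if $u=u'$ and $-1/(N-1)$ otherwise. For zero-sum vectors $f,f'$ and a uniform permutation $p$,
$$\mathbb E[f(p(u))f'(p(u'))]=\Gamma(u,u')\langle f,f'\rangle.$$
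The entries at $b$ are independent of $(\hat s(x),\hat s(y))$. Averaging over them removes the cross terms between $a$ and $\ell$, and leaves
$$\Gamma(u,u')\langle a_{\hat s(x)},a_{\hat s(y)}\rangle+\mathbf 1[u=u']\,\Gamma(v,v')\langle\ell_{\hat s(x)},\ell_{\hat s(y)}\rangle.$$

Let $l$ be the largest element of $\{0,\dots,n\}$ with $b_{k+l}(x)=b_{k+l}(y)$. The seed $i$ steps back was recoded using the seeds $i+1,\dots,i+k$ steps back.

- If $i\le l$, both the seed and its context agree for $x$ and $y$.
- If $l<i\le n$, the context includes position $k+l+1$, because $k\ge n$. The memories differ there, so the contexts differ.

Thus the two strings of recoded seeds are uniform, share their $l$ most recent entries, and are otherwise independent. Their starting class is the same, and is uniform because $j$ is.

Let $I\in\mathbb Z_r$ be uniform, and let $\hat S$ be reached from the representative of $\mathcal S_I$ by $n$ independent uniform seeds. Let $\bar a_l$ be the conditional expectation of $a_{\hat S}$ given $I$ and the $l$ most recent seeds. By the preceding paragraph,
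$$\mathbb E\langle a_{\hat s(x)},a_{\hat s(y)}\rangle=h_l:=\mathbb E\langle\bar a_l,\bar a_l\rangle.$$
By Jensen's inequality, $w_l=h_l-h_{l-1}\ge0$, where $h_{-1}=0$. Define $h'_l$ and $w'_l$ from $\ell$ in the same way. In both cases, the moment is therefore
$$\sum_{l=0}^n\mathbf 1[b_{k+l}(x)=b_{k+l}(y)]\Big(w_l\,\Gamma(u,u')+w'_l\,\mathbf 1[u=u']\,\Gamma(v,v')\Big).\tag{5}$$

**Comparison with coins.** Fix a zero-sum sign vector $\sigma$ on $[N]$. For a random table of width $m$, the function $\sigma(p_{b_m(x)}(u))$ is a random action coin, and $\sigma(q_{b_m(x),u}(v))$ is a random outcome coin. Their second moments are
$$\mathbf 1[b_m(x)=b_m(y)]\,\Gamma(u,u')\quad\text{and}\quad\mathbf 1[b_m(x)=b_m(y)]\,\mathbf 1[u=u']\,\Gamma(v,v').$$
Let $\alpha_m,\beta_m\in[0,c^2]$ be their expected squared seminorms. The expectation of a quadratic form is linear in the second moments, so (5) gives
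$$\mathbb E\big[\|\hat G^\omega\|^2\mid k\big]=\sum_{l=0}^n(w_l\alpha_{k+l}+w'_l\beta_{k+l}).$$

**Averaging over the width.** Let $\alpha$ and $\beta$ be the means of $\alpha_k$ and $\beta_k$ over the $n^2$ values of $k$. By Lemma A.2, all coins of one type have seminorm at least $\kappa^{-3}c$. This gives the stated bounds on $\max(\alpha,\beta)$.

Shifting the range of $k$ by $l\le n$ changes each mean by at most $c^2/n$. The weights do not depend on $k$, and they sum to $h_n\le B^2$ and $h'_n\le B^2$ respectively.

The distribution $\mu$ gives each cyclic class mass $1/r$. Starting from $\mu$ instead of a representative changes $\hat S$ with probability at most $\epsilon_n$. So $h_n$ and $h'_n$ are within $B^2\epsilon_n$ of $\|A_R\|_2^2$ and $\|L_R\|_2^2$. Hence
$$\Big|\mathbb E\|\hat G^\omega\|^2-\alpha\|A_R\|_2^2-\beta\|L_R\|_2^2\Big|\le2c^2B^2(1/n+\epsilon_n).$$
Combining this with (4) and Minkowski's inequality proves the lemma, with $e_n(R)=O\big(B^2(1/n+\sqrt{\epsilon_n})\big)$. ∎

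#### A.2.3 One parameter for all environments

Let $\Theta(E)$ be the closed set of $\theta\in[0,1]$ such that
$$\|R_1\|_E\,\|R_2\|_\theta\le\kappa\,\|R_2\|_E\,\|R_1\|_\theta\quad\text{for all }R_1,R_2.\tag{6}$$

Take rational environments $E_1,\dots,E_m$, and apply Lemma A.4 to a common rational refinement $E$. If $c=0$ for some $n$, then every lift is null. So every reward of each $E_i$ is null, and $\Theta(E_i)=[0,1]$.

Otherwise, along a subsequence of $n$, the pair $(\alpha,\beta)/c^2$ converges to some $(\alpha_*,\beta_*)\ne(0,0)$. Apply (3) to the composite refinement $E_X\to E\to E_i$, square it, and average over $\omega$:
$$\|R_1\|_{E_i}^2\;\mathbb E\|R_2^\omega\|^2\le\kappa^2\,\|R_2\|_{E_i}^2\;\mathbb E\|R_1^\omega\|^2.$$
Divide by $c^2$ and pass to the limit. This shows that $\alpha_*/(\alpha_*+\beta_*)$ lies in every $\Theta(E_i)$.

By compactness of $[0,1]$, one $\theta$ satisfies (6) in all rational environments. These are dense among environments with given possible transitions. Both sides of (6) are continuous, so it holds in all environments.

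It remains to compare null rewards in a given environment $E$. By hypothesis, $\|\cdot\|_{E_0}$ is nonzero for some $E_0$. The seminorm $\|\cdot\|_\theta$ is nonzero in a memoryless environment with two states and two actions. In a common refinement of these two environments and $E$, both seminorms are nonzero, so (6) forces them to have the same null rewards there. Lifting preserves being null and being non-null for both, so they have the same null rewards in $E$. Lemma A.1 completes the proof. ∎

### A.3 Consequences

**Proof of Corollary 4.4.** Take $\theta$ from Theorem 4.3. A memoryless environment with two states and two actions has a pure advantage and a pure luck of equal, nonzero $L^2$ norm.

1. There $d=d_{1/2}$, by Proposition 5.1. Lemma A.1 applied to these two rewards gives $0<\theta<1$ and $\sqrt{\theta/(1-\theta)}\in[\kappa^{-1},\kappa]$. By the same lemma, $d_\theta$ is within a factor $\kappa$ of $d_{1/2}$ everywhere.
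2. The pure luck is null for $d$, hence for $d_\theta$. So $\theta=1$.
3. Take independent uniform states $\pm1$ and actions $(i,a)\in\{1,2\}\times\{\pm1\}$. Let $a$ be uniform and independent of $i$, with $\Pr[i=1]=p$. Put $R_j=\mathbf 1[i=j](a+s')$. For every $\theta$, these rewards are orthogonal with squared seminorms $p$ and $1-p$. So $d_\theta(R_2,R_1+R_2)^2=(1-\sqrt{1-p})/2$. Let $p\to0$ and $p\to1$. ∎

**Proof of Proposition 4.5.** Write $\nu=\nu_A-\nu_B$, and $\nu\cdot G=\sum\nu G$. Shaping adds the same constant to the return of every policy. So the regret is $(1-\gamma)^{-1}\,\nu\cdot\delta_{R_A}$, and optimality gives $\nu\cdot\delta_{R_B}\le0$. Let $\hat\delta_A,\hat\delta_B$ be the TD errors normalized in $L^2(\mathcal D)$. By Cauchy–Schwarz,
$$\nu\cdot\hat\delta_A\le\nu\cdot(\hat\delta_A-\hat\delta_B)\le\Big(\sum\nu^2/\mathcal D\Big)^{1/2}\,2d_{1/2}(R_A,R_B).$$
Finally, $|\nu|\le K\mathcal D$ gives $\sum\nu^2/\mathcal D\le K\sum|\nu|\le2K$. ∎

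### A.4 EPIC, ERC and NPEC

**Proof of Proposition 5.1.**

1. Let $\bar R(s)=\mathbb E[R(s,A,S')]$ and $\bar r=\mathbb E[\bar R(S)]$. In a memoryless environment, $V(s)=\bar R(s)+\gamma\bar r/(1-\gamma)$. Hence $\delta_R=R+\gamma\bar R(s')-\bar R(s)-\gamma\bar r=C(R)$.
2. A state $x'$ of $E^{(1)}$ is a transition of $E$, with stationary law $\mathcal D$. For $\tilde R(x,a,x')=R(x')$, all three expectations in $C$ equal $\mathbb E_{\mathcal D}R$. So $C(\tilde R)=R(x')-\mathbb E_{\mathcal D}R$.
3. Let $\mathcal S=\mathcal A=\{1,2\}$, with $T$ uniform and $\pi(2\mid s)=\epsilon$. Obtain $\tilde E$ by swapping the action names in state $2$. The rewards $R_0=\mathbf 1[s'=1]$ and $R_1=\mathbf 1[s=1,a=2]$ are their own lifts. The marginal probability $m$ of action $2$ is $\epsilon$ in $E$ and $1/2$ in $\tilde E$. Up to additive constants, $C(R_0)=R_0$ and
$$C(R_0+R_1)=R_0+R_1+m\big(\gamma\mathbf 1[s'=1]-\mathbf 1[s=1]\big).$$
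As $\epsilon\to0$, we have $\|R_1\|_2\to0$. So the distance between $R_0$ and $R_0+R_1$ tends to $0$ in $E$. It has a positive limit in $\tilde E$, because $s$ and $s'$ are independent. ∎

**Proof of Proposition 5.2.** Telescoping gives $g(R)-V(S_0)=\sum_t\gamma^t\delta_R(S_t,A_t,S_{t+1})$. The terms are stationary martingale differences, up to the factors $\gamma^t$. So two centered returns have covariance $\mathbb E_{\mathcal D}[\delta_{R_A}\delta_{R_B}]/(1-\gamma^2)$. Since advantage and luck are orthogonal, $\|R\|_{1/2}^2=\frac12\|\delta_R\|_2^2$, and the claim follows. ∎

**Proof of Theorem 5.3.**

*Lower bound.* In any environment, let $R'$ be a shaped version of $R$, with value function $V'$. Then $\delta_R+V'(s)=R'+\gamma V'(s')$. The two terms on the left are orthogonal, and $s$ and $s'$ have the same law. By the triangle and Cauchy–Schwarz inequalities,
$$\|\delta_R\|_2^2+\|V'\|_2^2\le\big(\|R'\|_2+\gamma\|V'\|_2\big)^2\le\frac{\|R'\|_2^2}{1-\gamma^2}+\|V'\|_2^2.$$
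Applying this in $E^{(k)}$ gives the lower bound in (1).

*Upper bound.* For $0\le j\le k$, let $\delta_j$ be the TD error of the transition $j$ steps before the current one. For $j\ge1$, this is a function of the current stacked state, and the value of that function at the next state is $\delta_{j-1}$. So $\gamma\delta_{j-1}-\delta_j$ is a shaping on possible transitions. By induction, $\delta_j$ equals $\gamma^j\delta_0$ up to shaping. Hence $\tilde R$ equals
$$R'=\sum_{j=0}^k\gamma^j\delta_j\Big/\sum_{j=0}^k\gamma^{2j}$$
up to shaping. The $\delta_j$ are orthogonal with equal norms, so $\|R'\|_2^2=\|\delta_R\|_2^2/\sum_{j\le k}\gamma^{2j}$. This proves (1).

*Convergence.* Apply (1) to the numerator and denominator of NPEC, and use
$$\inf_{\lambda>0}\|\lambda\delta_{R_A}-\delta_{R_B}\|_2\,/\,\|\delta_{R_B}\|_2=\sqrt{1-\max(\rho,0)^2}.$$

*Sensitivity.* For any refinement,
$$\sqrt{1-\gamma^2}\,\|R\|_{\min}\le\sqrt{1-\gamma^2}\,\|\delta_R\|_2\le\|\tilde R\|_{\min}\le\|R\|_{\min}.$$
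So the sensitivity is at most $(1-\gamma^2)^{-1/2}$.

For equality, take the first example of section 6 with $\eta=\gamma$. The rewards $a$ and $b$ are orthogonal for $\|\cdot\|_{\min}$, so the NPEC distance from $b+\epsilon a$ to $b$ is $\epsilon/\sqrt{\epsilon^2+\|b\|_{\min}^2}$. For $m=0$, we have $\|b\|_{\min}=1$. In the refinements with $m\to\infty$, (2) and the lower bound give $\|b\|_{\min}\to\sqrt{1-\gamma^2}$. Letting $\epsilon\to0$ completes the proof. ∎
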